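\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eb}{\bar e}
\newcommand{\lb}{\bar\lambda}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\eig}{eig}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{The exact decay rate of a Mixed-FEM approximation for a class of anisotropic port-Hamiltonian systems, and a correction that recovers the rate of the PDE}
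\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a multiplier condition on the coefficients, Mora and Morris gave a mesh-independent lower bound for the decay rate of a mixed finite element model of boundary-damped port-Hamiltonian systems. We remove the multiplier condition and determine the best rate. For coefficients of bounded variation, the best mesh-independent rate is decided by the eigenvalues of the model. On uniform meshes, and under a regularity assumption on the wave modes that holds for analytic coefficients and for absolutely continuous coefficients with distinct wave speeds, it equals $\min\{\alpha^c,\alpha^*\}$. Here $\alpha^c$ is the optimal rate of the PDE, and $\alpha^*$ is given by an explicit equation in the travel times and the boundary reflection matrix. In this setting the rate of the PDE is conserved exactly unless the travel times satisfy an integer relation whose coefficients have odd sum, in which case it can be lost by an arbitrarily large factor. A Yosida regularization with parameter $\nu$, $h^{4/3}\ll\nu\ll1$, recovers $\alpha^c$ for all coefficients of bounded variation on arbitrary meshes of size $h\to0$, and the exponent $4/3$ is sharp. We apply the results to a piezoelectric beam and to linear quadratic control with a prescribed decay rate.
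\end{abstract}

\section{Introduction}

A finite-dimensional model used to design a controller for a partial differential equation should inherit the exponential stability of the equation, with constants that do not depend on the mesh \cite{Morris2020}. Often more is expected. If feedback gains are tuned by moving the eigenvalues of the model, or if a decay rate is part of the specification, then the model should decay at the same rate as the equation.

For the boundary-damped wave equation, standard finite differences and finite elements already fail the first requirement \cite{BIW}. Remedies include numerical viscosity \cite{RTT}, Fourier filtering \cite{OE}, order reduction \cite{LG} and mixed finite elements \cite{BIW,DMM}. For the constant-coefficient wave equation, the mixed method is uniformly observable on uniform \cite{CM} and quasi-uniform \cite{Erv} meshes, and Ayd{\i}n \cite{Aydin} has recently treated arbitrary meshes and Gauss collocation of any order. Baruah, Danumjaya, Kumar and Pani \cite{BDKP} prove uniform decay of semi-discrete and fully discrete schemes for a scalar wave equation with a variable coefficient. When there is no interior damping, they need a multiplier condition on that coefficient.

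Port-Hamiltonian systems \cite{JZ} describe several coupled waves with different speeds. With strict dissipation at one end they are exponentially stable whenever the coefficients have bounded variation \cite{Schmid,TW}. The closest work to this paper is that of Mora and Morris \cite{MM}. They introduce a structure-preserving mixed finite element method (MFEM) for such systems, with diagonal $C^1$ coefficients and uniform meshes. Their main theorem \cite[Theorem 2]{MM} gives a mesh-independent lower bound for the decay rate, provided that each coefficient $\theta$ satisfies a discrete form of $\theta-(x-x_l)\theta'\ge\delta\theta$.

A multiplier estimate does not tell whether the true decay rate is conserved. The bound in \cite{MM} can coincide with the multiplier bound for the PDE while both are far from optimal. Optimal rates require spectral methods, as in \cite{CZ,NRL} for one-dimensional hyperbolic equations; see \cite{AC} for their computation when the damping is a bounded operator. For a numerical model the difficulty is that every eigenvalue matters, including those that do not approximate any eigenvalue of the PDE.

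In this paper we find the optimal uniform rate of the MFEM model of \cite{MM}. For matrix coefficients of bounded variation and arbitrary meshes, Theorem \ref{thm:spec} shows that no multiplier condition is needed and reduces the problem to eigenvalues. The main result, Theorem \ref{thm:main}, concerns uniform meshes and coefficients with regular wave modes (Assumption \ref{as:modes}). It states that the optimal uniform rate is $\min\{\alpha^c,\alpha^*\}$, where $\alpha^c$ is the optimal rate of the PDE and $\alpha^*$ is explicit. Under the same hypotheses, Theorem \ref{thm:parity} gives an arithmetic condition under which this minimum is $\alpha^c$. The condition always holds for a single wave equation, but Section \ref{sec:beam} exhibits a piezoelectric beam whose model loses more than half of the rate. Theorem \ref{thm:yos} repairs this defect for all coefficients of bounded variation and arbitrary meshes. Section \ref{sec:LQ} draws a consequence for linear quadratic control.

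Several ingredients are known. Uniform resolvent estimates were used for approximations in \cite{LZ}, and bounds for the fundamental matrix of the PDE in \cite{TW}. Cell transfer matrices are central in \cite{Aydin}. Lemma \ref{lem:avg} is a discrete counterpart of the high-frequency decoupling in \cite{NRL}. The number $\alpha^*$ is the rate that the Hale--Silkowski theory of difference equations \cite[Chapter 9]{HVL} associates with small perturbations of the delays. The main new point is that the numerical dispersion of the MFEM realizes the worst such perturbation on every fine uniform mesh, and does nothing worse.

\section{Anisotropic port-Hamiltonian systems}\label{sec:PHS}

Let $\ell=x_r-x_l$. In the co-energy variables $e=(e^q,e^p)\in\Cc^n\times\Cc^n$, the system on $[x_l,x_r]$ is
\begin{gather}
\Theta^{-1}(x)\,\partial_te=P_1\partial_xe+B(x)u(t),\qquad
P_1=\begin{bmatrix}0&A\\A^\T&0\end{bmatrix},\quad
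\Theta=\begin{bmatrix}\Theta_q&0\\0&\Theta_p\end{bmatrix},\label{eq:pde}\\
e^p(x_l,t)=0,\qquad A^\T e^q(x_r,t)+Ke^p(x_r,t)=0,\label{eq:bc}
\end{gather}
where $B$ is a real matrix function with entries in $L^2$. We take $u=0$ in all decay estimates. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\Var$ for the pointwise total variation. The following assumption is in force throughout.

\begin{assump}\label{as:bv}
$A\in\R^{n\times n}$ is invertible, and $K\in\R^{n\times n}$ is symmetric with $\eta_K=\min\eig K>0$. The matrices $\Theta_q(x)$, $\Theta_p(x)$ are real and symmetric, $\eta_\Theta=\inf_x\min\eig\Theta(x)>0$, and $\Var\Theta<\infty$.
\end{assump}

The energy is $\Ha=\frac12\int_{x_l}^{x_r}e^*\Theta^{-1}e\dd x$. In the corresponding norm, the operator $\cA e=\Theta P_1e'$, defined on the $H^1$ functions that satisfy \eqref{eq:bc}, generates a contraction semigroup \cite[Theorem 7.2.4]{JZ}. The \emph{optimal decay rate} of the PDE is
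\[
\alpha^c=\sup\{\alpha:\ \text{there is $M$ such that }\Ha(t)\le M\ee^{-\alpha t}\Ha(0)\text{ for all solutions and all }t\ge0\}.
\]
Set $\Psi=KA^{-1}\Theta_q^{-1}(x_r)A^{-\T}K+\Theta_p^{-1}(x_r)$ and
\[
\lb=\frac{\|P_1^{-1}\|}{\eta_\Theta},\qquad V=\frac{\Var\Theta}{\eta_\Theta},\qquad
\epsilon_0=\frac1{\ell\lb},\qquad \epsilon_1=\frac{2\eta_K}{\ell\|\Psi\|}.
\]
The constants $\epsilon_0,\epsilon_1$ are those of \cite{MM}. The rate proved there is $\delta\epsilon\epsilon_0/(\epsilon+\epsilon_0)$ with $\delta\le1$ and $\epsilon\le\min\{\epsilon_0,\epsilon_1\}$, so it never exceeds $\epsilon_0/2$.

At each $x$ there are a real invertible matrix $F$ and a matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_n)>0$ such that
\begin{equation}\label{eq:fact}
\Theta_p^{-1}=F^\T\Lambda F,\qquad A^\T\Theta_qA=F^\T\Lambda^{-1}F .
\end{equation}
Indeed, one can take an orthogonal matrix $O$ and $\Lambda$ with
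\begin{equation}\label{eq:Xi}
\Xi:=\Theta_p^{1/2}A^\T\Theta_qA\,\Theta_p^{1/2}=O^\T\Lambda^{-2}O,\qquad\text{and set}\qquad F=\Lambda^{-1/2}O\,\Theta_p^{-1/2}.
\end{equation}
The numbers $1/\lambda_a(x)$ are the wave speeds. The next assumption is used only where it is named.

\begin{assump}\label{as:modes}
$F$ and $\Lambda$ in \eqref{eq:fact} can be chosen absolutely continuous on $[x_l,x_r]$, and such that the skew-symmetric part $G$ of $F'F^{-1}$ satisfies $G_{ab}=0$ almost everywhere on $\{x:\lambda_a(x)=\lambda_b(x)\}$, for all $a,b$.
\end{assump}

This places no restriction on the size or the sign of $\Theta'$, and it allows speeds to coincide or to cross. Sufficient conditions are given in Section \ref{sec:par}.

\begin{definition}\label{def:star}
Fix $F,\Lambda$ as in Assumption \ref{as:modes}. The travel times and the reflection matrix are
\[
\tau_a=\int_{x_l}^{x_r}\lambda_a\dd x,\qquad R=(I+\tilde K)^{-1}(I-\tilde K),\quad\text{where }\tilde K=F(x_r)^{-\T}KF(x_r)^{-1}.
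\]
Let $T=\diag(\tau_1,\dots,\tau_n)$ and $r(\alpha)=\|\ee^{\alpha T/2}R\,\ee^{\alpha T/2}\|$. We define $\alpha^*$ by $r(\alpha^*)=1$ if $R\ne0$, and $\alpha^*=\infty$ if $R=0$.
\end{definition}

The matrix $R$ is symmetric, $r(0)<1$, and $r(\alpha+t)\ge\ee^{t\min_a\tau_a}r(\alpha)$ for $t\ge0$. Hence $\alpha^*$ is well defined and positive. By symmetry, $r(\alpha)$ is the spectral radius of $R\,\ee^{\alpha T}$, whose eigenvalues are real. When $R\neq0$ we can therefore fix a sign $\varsigma\in\{1,-1\}$ with
\begin{equation}\label{eq:sign}
\det\big(I+\varsigma R\,\ee^{\alpha^*T}\big)=0.
\end{equation}

\section{Mixed-FEM numerical model}\label{sec:MFEM}

Consider a mesh $x_l=x_0<\dots<x_N=x_r$ with cells $I_j=(x_{j-1},x_j]$ of length $h_j$, and let $h=\max_jh_j$. Approximate $e$ by a continuous piecewise linear function with nodal values $e_j$, replace $\Theta$ by $\Theta_j=\Theta(x_j)$ on $I_j$, and test with piecewise constants. With $\eb_j=(e_{j-1}+e_j)/2$, and $B_j$ the mean of $B$ on $I_j$, this gives
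\begin{gather}
\Theta_j^{-1}\dot{\eb}_j=P_1\frac{e_j-e_{j-1}}{h_j}+B_ju,\qquad j=1,\dots,N,\label{eq:mfem}\\
e_0^p=0,\qquad A^\T e_N^q+Ke_N^p=0.\label{eq:bcd}
\end{gather}
The discrete energy is $\Ha_d=\frac12\|\eb\|_h^2$, where $\|\eb\|_h^2=\sum_jh_j|\eb_j|_j^2$ and $|v|_j^2=v^*\Theta_j^{-1}v$. On a uniform mesh, these are the model and the energy of \cite[Proposition 1]{MM}, written cell by cell.

If \eqref{eq:bcd} holds and all $\eb_j$ vanish, then $e_N=\pm e_0$. Thus $e_N^p=0$, then $e_N^q=0$, and so all $e_j$ vanish. Counting dimensions, $\eb\in\Cc^{2nN}$ can be used as the state, and the model reads $\dot\eb=\cA_h\eb+\cB_hu$. For arbitrary nodal values,
\begin{equation}\label{eq:flux}
2\Re\sum_{j=1}^N\eb_j^*P_1(e_j-e_{j-1})=e_N^*P_1e_N-e_0^*P_1e_0,\qquad e^*P_1e=2\Re\big[(e^p)^*A^\T e^q\big].
\end{equation}
In particular $\cA_h$ is dissipative:
\begin{equation}\label{eq:diss}
\Re\langle\cA_h\eb,\eb\rangle_h=-(e_N^p)^*Ke_N^p .
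\end{equation}
The decay rate of the model on one given mesh is $\alpha_h=\min\{-2\Re s:\ s\in\eig\cA_h\}$.

\begin{definition}
Let $L=P_1^{-1}\Theta^{-1}$, $L_j=L(x_j)$ and $C(z)=(1+z/2)(1-z/2)^{-1}$. Let $U(x,y;s)$ be the propagator from $y$ to $x$ of $e'=sLe$, and let
\[
U_{j,k}(s)=C(sh_jL_j)\cdots C(sh_{k+1}L_{k+1})\quad (k<j),\qquad U_{j,j}=I.
\]
With $W_l=[I\ \ 0]^\T$ and $W_r=[A^\T\ \ K]$, the characteristic functions are
\[
\chi(s)=\det\big(W_rU(x_r,x_l;s)W_l\big),\qquad \chi_h(s)=\det\big(W_rU_{N,0}(s)W_l\big).
\]
For $\sigma>0$ let $\Sigma_\sigma=\{s:|\Re s|\le\sigma\}$. A mesh is called $\sigma$-fine if $\sigma h\lb\le1/2$.
\end{definition}

Every mesh is $\epsilon_0/2$-fine. The matrix $L_j$ is self-adjoint for $|\cdot|_j$. Its eigenvalues have modulus at most $\lb$ and are bounded away from zero, uniformly in $j$ and in the mesh. Also,
\begin{equation}\label{eq:cayley}
\big|\log|C(z)|\big|=\artanh\frac{|\Re z|}{1+|z|^2/4}\le\artanh|\Re z|\le2|\Re z|\qquad\text{for }|\Re z|\le\tfrac12 .
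\end{equation}
The function $\chi$ is entire, and on a $\sigma$-fine mesh $\chi_h$ is holomorphic near $\Sigma_\sigma$. From now on $M$ denotes constants that do not depend on the mesh or on $s$.

\begin{lemma}\label{lem:tr}
For each $\sigma>0$ there is $M\geq1$ such that the following hold for all $\sigma$-fine meshes and all $s\in\Sigma_\sigma$.
\begin{itemize}
\item[\rm(a)] $\|U_{j,k}(s)^{\pm1}\|$, $\|U(x,y;s)\|$, $|\chi_h(s)|$ and $|\chi(s)|$ are at most $M$. If $e_j=U_{j,0}(s)e_0$ for all $j$, then
$\max\{|e_{j-1}|_j^2,|e_j|_j^2\}\le\ee^{V+4\sigma\ell\lb}|e_N|_N^2$.
\item[\rm(b)] $|\chi_h(s)-\chi(s)|\le M(|s|h+|s|^3h^2)$ if $|s|h\lb\le1$.
\item[\rm(c)] $s$ is an eigenvalue of $\cA_h$ if and only if $\chi_h(s)=0$, and its eigenvectors satisfy $e_j=U_{j,0}(s)e_0$. Otherwise $\|(s-\cA_h)^{-1}\|\le M/|\chi_h(s)|$. The corresponding statements hold for $\cA$ and $\chi$.
\item[\rm(d)] $|\chi_h(s)|\ge1/M$ and $|\chi(s)|\ge1/M$ if $\Re s\ge0$.
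\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:tr}.
\end{proof}

\section{The optimal uniform decay rate}\label{sec:rate}

We look for the largest $\alpha$ such that
\begin{equation}\label{eq:decay}
\Ha_d(t)\le M\ee^{-\alpha t}\Ha_d(0)\qquad\text{for all solutions and all }t\ge0,
\end{equation}
with $M$ independent of the mesh. Clearly $\alpha\le\alpha_h$ is necessary. Since $\cA_h$ need not be normal and its size grows, a converse needs proof. We use the Gearhart--Pr\"uss theorem \cite{Pruss} in a quantitative form.

\begin{lemma}\label{lem:GP}
Let $\mathcal G$ generate a contraction semigroup on a Hilbert space, let $\sigma\ge0$, and suppose that $\|(s-\mathcal G)^{-1}\|\le m$ for $\Re s\ge-\sigma$. Then $\|\ee^{t\mathcal G}\|\le\ee^{\sigma}(1+(1+\sigma)m)\,\ee^{-\sigma t}$ for $t\geq0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:GP}.
\end{proof}

\begin{theorem}\label{thm:spec}
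Under Assumption \ref{as:bv} the following hold.
\begin{itemize}
\item[\rm(a)] On every mesh, $\alpha_h\ge\min\{\epsilon_0,\ee^{-V-2}\epsilon_1\}$.
\item[\rm(b)] For $0<\alpha<\beta$ there is $M$ such that \eqref{eq:decay} holds on every $\beta/2$-fine mesh with $\alpha_h\ge\beta$.
\item[\rm(c)] $\alpha^c=\inf\{-2\Re s:\chi(s)=0\}$, and $\inf_{\Sigma_{\alpha/2}}|\chi|>0$ for $0<\alpha<\alpha^c$.
\end{itemize}
In particular, the model is exponentially stable uniformly over all meshes. Along any sequence of meshes with $h\to0$, the supremum of the $\alpha$ for which \eqref{eq:decay} holds with one constant $M$ on all sufficiently fine meshes is $\liminf\alpha_h$.
\end{theorem}

\begin{proof}
(a) Let $s$ be an eigenvalue with $-2\Re s\le\epsilon_0$, and $\eb$ an eigenvector. By \eqref{eq:bcd}, $|e_N|_N^2=(e_N^p)^*\Psi e_N^p$. Lemma \ref{lem:tr}(a) with $\sigma=\epsilon_0/2$ gives $\|\eb\|_h^2\le\ell\,\ee^{V+2}\|\Psi\|\,|e_N^p|^2$. By \eqref{eq:diss},
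\begin{equation}\label{eq:eigid}
-\Re s\,\|\eb\|_h^2\ge\eta_K|e_N^p|^2 .
\end{equation}
Hence $-2\Re s\ge\ee^{-V-2}\epsilon_1$.

(b) Take $M$ from Lemma \ref{lem:tr} with $\sigma=\beta/2$. For real $\omega$, the function $\chi_h$ has no zero in the disc $|s-i\omega|<\beta/2$. So $\log(M/|\chi_h|)$ is harmonic and nonnegative there, and it is at most $2\log M$ at the center by Lemma \ref{lem:tr}(d). Harnack's inequality gives
\[
\log\frac M{|\chi_h(s)|}\le2\,\frac{\beta+\alpha}{\beta-\alpha}\log M,\qquad s\in\Sigma_{\alpha/2}.
\]
By Lemma \ref{lem:tr}(c),(d), the resolvent is therefore bounded uniformly for $-\alpha/2\le\Re s\le\beta/2$. For $\Re s\ge\beta/2$ it is bounded by $2/\beta$, by dissipativity. Lemma \ref{lem:GP} gives \eqref{eq:decay}.

(c) Eigenfunctions show that $\alpha^c$ is at most the infimum. For $0<\alpha<\beta$ below the infimum, the proof of (b) applies to $\chi$ and $\cA$. It gives the lower bound for $|\chi|$, and $\alpha^c\ge\alpha$.
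\end{proof}

It remains to find the limit of $\alpha_h$. In the rest of this section the meshes are uniform, $h=\ell/N$. Under Assumption \ref{as:modes}, define the diagonal matrix
\[
D(s)=\prod_{j=1}^NC\big(sh\Lambda(x_j)\big),
\]
which is the numerical counterpart of $\ee^{sT}$. By \eqref{eq:cayley}, $D^{\pm1}$ is bounded on $\Sigma_\sigma$, uniformly over $\sigma$-fine meshes. We need three lemmas. The first shows that the wave modes decouple at high frequencies, including frequencies that the mesh does not resolve.

\begin{lemma}\label{lem:avg}
Under Assumption \ref{as:modes} there is a constant $c_0\ne0$ with the following property. Along any sequence of pairs $(N,s)$ such that $N\to\infty$, $|s|\to\infty$, and $\Re s$ and $|s|h$ are bounded,
\[
\chi_h(s)=c_0\det\big(D(s)+RD(s)^{-1}\big)+o(1).
\]
If $\Theta$, $F$ and $\Lambda$ are constant, then $\chi(s)=c_0\det(\ee^{sT}+R\,\ee^{-sT})$ for all $s$.
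\end{lemma}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

The second shows that dispersion brings all modes into the least favorable phase, whatever the travel times are.

\begin{lemma}\label{lem:phase}
Under Assumption \ref{as:modes}, for either sign $\varsigma$ there are real numbers $\omega_N$ such that $\omega_N\to\infty$, $\omega_Nh\to0$ and $D(i\omega_N)^2\to\varsigma I$ as $N\to\infty$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:phase}.
\end{proof}

\begin{lemma}\label{lem:win}
Let Assumption \ref{as:modes} hold, let $R\ne0$, and let $\varsigma$ satisfy \eqref{eq:sign}. Suppose that $\omega_N\to\infty$, $\omega_Nh\to0$ and $D(i\omega_N)^2\to\varsigma I$ along a sequence $N\to\infty$. Then, locally uniformly in $z\in\Cc$,
\begin{equation}\label{eq:win}
\frac{\chi_h(i\omega_N+z)}{c_0\det D(i\omega_N+z)}\longrightarrow\det\big(I+\varsigma R\,\ee^{-2zT}\big),
\end{equation}
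and $\cA_h$ has eigenvalues $s_N=i\omega_N-\alpha^*/2+o(1)$.
\end{lemma}
\begin{proof}
For $s=i\omega_N+z$ with $z$ bounded we have $sh\to0$, so
\[
\frac{D_{aa}'(s)}{D_{aa}(s)}=\sum_{j=1}^N\frac{h\lambda_a(x_j)}{1-(sh\lambda_a(x_j))^2/4}\longrightarrow\tau_a
\]
uniformly. Hence $D(i\omega_N+z)^{-2}\to\varsigma\ee^{-2zT}$, and Lemma \ref{lem:avg} gives \eqref{eq:win}. The limit vanishes at $z=-\alpha^*/2$ by \eqref{eq:sign}, and it tends to $1$ as $z\to+\infty$. Hurwitz's theorem and Lemma \ref{lem:tr}(c) give the eigenvalues.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:bv} and \ref{as:modes}, on uniform meshes,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\alpha_h=\alpha^d:=\min\{\alpha^c,\alpha^*\}\in(0,\infty].
\end{equation}
For every $0<\alpha<\alpha^d$, estimate \eqref{eq:decay} holds for all large $N$ with $M$ independent of $N$. For every $\alpha>\alpha^d$ and all large $N$, it fails for every $M$.
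\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemma \ref{lem:tr}(b), $\chi_h\to\chi$ locally uniformly. By Hurwitz's theorem, every zero of $\chi$ is a limit of eigenvalues of $\cA_h$. Theorem \ref{thm:spec}(c) gives $\limsup\alpha_h\le\alpha^c$. Lemmas \ref{lem:phase} and \ref{lem:win} give $\limsup\alpha_h\le\alpha^*$.

\emph{Lower bound.} Suppose that $\liminf\alpha_h<\alpha^d$. Along a subsequence there are then eigenvalues $s=s_N$ with $-2\Re s\to\alpha\in[0,\alpha^d)$. After a further extraction, one of three cases occurs.

\emph{Case 1: $s$ converges.} The limit is a zero of $\chi$ with real part $-\alpha/2$. This contradicts $\alpha<\alpha^c$.

\emph{Case 2: $|s|\to\infty$ and $|s|h$ is bounded.} By \eqref{eq:cayley},
\[
|D_{aa}(s)|^{-1}\le\exp\sum_{j=1}^N\artanh\big(|\Re s|\,h\lambda_a(x_j)\big)=\ee^{\alpha\tau_a/2}+o(1).
\]
Thus $D^{-1}=Q\,\ee^{\alpha T/2}$ with $Q$ diagonal and $\|Q\|\le1+o(1)$. It follows that $\|D^{-1}RD^{-1}\|\le r(\alpha)+o(1)$, and $r(\alpha)<1$ because $\alpha<\alpha^*$. Therefore
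\[
\det(D+RD^{-1})=\det D\,\det(I+D^{-1}RD^{-1})
\]
stays away from zero. By Lemma \ref{lem:avg} this contradicts $\chi_h(s)=0$.

\emph{Case 3: $|s|h\to\infty$.} An eigenvector satisfies
\[
\eb_j=\tfrac12\big(I+C(shL_j)\big)e_{j-1}=\big(I-\tfrac{sh}2L_j\big)^{-1}e_{j-1}.
\]
The eigenvalues of $L_j$ are bounded away from zero. Also $|e_{j-1}|\le M|e_N^p|$ by Lemma \ref{lem:tr}(a) and \eqref{eq:bcd}. Hence $0<\|\eb\|_h\le M|e_N^p|/(|s|h)$. Now \eqref{eq:eigid} gives $-\Re s\ge\eta_K(|s|h/M)^2\to\infty$, again a contradiction.

This proves \eqref{eq:main}. Positivity and the remaining statements follow from Theorem \ref{thm:spec} and the necessity of $\alpha\le\alpha_h$.
\end{proof}

\begin{remark}
Formula \eqref{eq:main} is not claimed for discontinuous coefficients or nonuniform meshes. Theorems \ref{thm:spec} and \ref{thm:yos}(a) cover both.
\end{remark}

\subsection{Physical parameters: when the rate is conserved}\label{sec:par}

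We first give conditions that imply Assumption \ref{as:modes}, and then compare $\alpha^c$ with $\alpha^*$.

\begin{prop}\label{prop:modes}
Let $\Theta$ be absolutely continuous. Each of the following implies Assumption \ref{as:modes}.
\begin{itemize}
\item[\rm(i)] The number of distinct wave speeds does not depend on $x$. This includes $n=1$.
\item[\rm(ii)] $\Theta$ is real analytic on $[x_l,x_r]$.
\item[\rm(iii)] $A$, $\Theta_q$ and $\Theta_p$ are diagonal.
\end{itemize}
\end{prop}
\begin{proof}
In case (iii), take $O=I$ in \eqref{eq:Xi}. Then $F$ is diagonal and $G=0$.

In the other cases $\Xi=\sum_k\xi_k\Pi_k$, with absolutely continuous eigenvalues $\xi_k$ that are distinct almost everywhere, and absolutely continuous orthogonal projections $\Pi_k$. This follows from the Riesz formula for spectral projections in case (i), and from Rellich's theorem \cite[Section II.6]{Kato} in case (ii). The solution of $W'=\sum_k\Pi_k'\Pi_kW$, $W(x_l)=I$, is orthogonal and satisfies $\Pi_k=W\Pi_k(x_l)W^\T$ \cite[Section II.4]{Kato}. So $O$, $\Lambda$ and $F$ in \eqref{eq:Xi} can be taken absolutely continuous, and any two of the $\lambda_a$ are either identical or different almost everywhere.

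Let $G_0$ be the block diagonal part of $G$, where the blocks collect identical $\lambda_a$. Solve $Q'=-QG_0$, $Q(x_l)=I$. Then $Q$ is orthogonal and block diagonal, so $QF$ also satisfies \eqref{eq:fact}. The skew-symmetric part of $(QF)'(QF)^{-1}$ is $Q(G-G_0)Q^\T$, whose diagonal blocks vanish.
\end{proof}

An \emph{odd relation} is a vector $k\in\Z^n$ such that $\sum_ak_a\tau_a=0$ and $\sum_ak_a$ is odd. There is none if $n=1$, if the travel times are equal, or if they are rationally independent.

\begin{theorem}\label{thm:parity}
Let Assumptions \ref{as:bv} and \ref{as:modes} hold.
\begin{itemize}
\item[\rm(a)] If there is no odd relation, then $\alpha^d=\alpha^c$ for every $K=K^\T>0$.
\item[\rm(b)] If $\Theta$ is constant and there is an odd relation, then for every $\varepsilon>0$ there is $K=K^\T>0$ with $\alpha^d<\varepsilon\alpha^c$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We must show that $\alpha^c\le\alpha^*$, and may assume $R\ne0$. Every $k\in\Z^n$ with $\sum k_a\tau_a=0$ satisfies $\prod_a\varsigma^{k_a}=1$. By Kronecker's approximation theorem there are thus $\omega_m\to\infty$ with $\ee^{2i\omega_mT}\to\varsigma I$. For each $m$ choose a uniform mesh so fine that
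\[
\omega_mh\le\frac1m,\qquad\|D(i\omega_m)-\ee^{i\omega_mT}\|\le\frac1m,\qquad
\sup_{|z|\le\alpha^*}|(\chi_h-\chi)(i\omega_m+z)|\le\frac1m .
\]
Then \eqref{eq:win} holds along this sequence on $|z|\le\alpha^*$, with $\chi$ in place of $\chi_h$. By Hurwitz's theorem, $\chi$ has zeros whose real parts tend to $-\alpha^*/2$.

(b) Take $F,\Lambda$ constant. For $0<\rho<1$ let $R=\frac\rho n\mathbf 1\mathbf 1^\T$, where $\mathbf 1=(1,\dots,1)^\T$. This is the reflection matrix of $K=F^\T(I+R)^{-1}(I-R)F>0$. The equation for $\alpha^*$ is $\frac\rho n\sum_a\ee^{\alpha^*\tau_a}=1$, so $\alpha^*\to0$ as $\rho\to1$.

By Lemma \ref{lem:avg}, the zeros of $\chi$ are those of $f_\rho(s)=1+\frac\rho n\sum_a\ee^{-2s\tau_a}$. The number
$c_1=\inf_{\omega\in\R}\frac1n\sum_a(1+\cos2\omega\tau_a)$
is positive. Otherwise all $\ee^{2i\omega\tau_a}$ would tend to $-1$ along a sequence, whereas $\prod_a\ee^{2i\omega k_a\tau_a}=1$ for an odd relation $k$. Hence $\Re f_\rho(i\omega)\ge1-\rho+\rho c_1\ge\min\{1,c_1\}$. Since $f_\rho'$ is bounded on $\Sigma_1$ uniformly in $\rho$, there is a zero-free strip around the imaginary axis whose width does not depend on $\rho$. By Theorem \ref{thm:spec}(c), $\alpha^c$ stays away from zero as $\rho\to1$.
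\end{proof}

In particular, for the scalar wave equation with positive absolutely continuous coefficients, the MFEM on uniform meshes conserves the optimal decay rate for every positive gain.

\subsection{Example: Piezoelectric beam}\label{sec:beam}

The beam considered in \cite{MM}, following \cite{MO}, has the form \eqref{eq:pde}--\eqref{eq:bc} on $[0,1]$ with
\[
A=\begin{bmatrix}1&0\\-\gamma&1\end{bmatrix},\qquad\Theta_q=\theta(x)\Theta_q^0,\qquad\Theta_p=\theta(x)^{-1}\Theta_p^0,
\]
where $\Theta_q^0$, $\Theta_p^0$ and $K$ are constant positive diagonal matrices. The matrix $\Xi$ in \eqref{eq:Xi} is constant, so Theorem \ref{thm:main} applies for every positive absolutely continuous profile $\theta$. By Theorem \ref{thm:parity}(a), the optimal rate is conserved unless the ratio of the two speeds is a ratio of coprime integers, one of them even. Arithmetic conditions on this ratio also appear in the stabilization of the beam by voltage alone \cite{MO}.

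To see a loss, take
\begin{equation}\label{eq:beam}
\theta\equiv1,\qquad\gamma=\tfrac35,\qquad\Theta_q^0=\diag(\tfrac25,\tfrac58),\qquad\Theta_p^0=I,\qquad K=\diag(\tfrac14,\tfrac58).
\end{equation}
Then $\Lambda=T=\diag(1,2)$, and
\[
\Xi=\frac18\begin{bmatrix}5&-3\\-3&5\end{bmatrix},\quad
O=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad
\tilde K=\frac1{16}\begin{bmatrix}7&-3\sqrt2\\-3\sqrt2&14\end{bmatrix},\quad
R=\frac1{21}\begin{bmatrix}9&3\sqrt2\\3\sqrt2&2\end{bmatrix}.
\]
The matrix $R$ has rank one. The eigenvalues of the PDE are given by $2z^2+9z+21=0$ with $z=\ee^{-2s}$, and both roots have $|z|^2=21/2$. The equation $r(\alpha^*)=1$ reads $2y^2+9y=21$ with $y=\ee^{\alpha^*}$, and $\varsigma=-1$. Therefore
\[
\alpha^c=\frac12\log\frac{21}2\approx1.176,\qquad\alpha^d=\alpha^*=\log\frac{\sqrt{249}-9}4\approx0.528 .
\]
The hypotheses of \cite[Theorem 2]{MM} hold with $\delta=1$, and the rate they guarantee is at most $\epsilon_0/2<0.15$. The model thus decays more than three times faster than that bound, but at less than half the rate of the beam, on all sufficiently fine uniform meshes.

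\section{A model that recovers the rate of the PDE}\label{sec:yos}

Lemma \ref{lem:tr}(b) shows that $\chi_h$ is accurate while $|s|^3h^2$ is small, which is the usual accuracy condition for second-order wave computations \cite{BGT}. We damp the remaining frequencies by replacing $\cA_h$ with its Yosida approximation $\cA_{h,\nu}=(I-\nu\cA_h)^{-1}\cA_h$, $\nu\geq0$. This is a form of numerical viscosity. Its purpose here is to obtain the exact rate, since uniform stability already holds. The model is
\begin{equation}\label{eq:yos}
\Theta_j^{-1}\dot\eb_j=P_1\frac{(e_j-e_{j-1})+\nu(\dot e_j-\dot e_{j-1})}{h_j}+B_ju,\qquad j=1,\dots,N,
\end{equation}
with \eqref{eq:bcd}. It has the same stencil as \eqref{eq:mfem} and dissipates the same energy. Indeed, for $u=0$ and $w=e+\nu\dot e$ we have $\dot\eb=\cA_h\bar w$, so \eqref{eq:diss} gives
\[
\dot\Ha_d=-(w_N^p)^*Kw_N^p-\nu\|\dot\eb\|_h^2 .
\]
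The eigenvalues of $\cA_{h,\nu}$ are $g/(1-\nu g)$, $g\in\eig\cA_h$. Let $\alpha_{h,\nu}=\min\{-2\Re s:s\in\eig\cA_{h,\nu}\}$.

\begin{theorem}\label{thm:yos}
\begin{itemize}
\item[\rm(a)] Let Assumption \ref{as:bv} hold. Consider any sequence of meshes and parameters with $h\to0$, $\nu\to0$ and $\nu h^{-4/3}\to\infty$, for instance $\nu=h$. Then $\alpha_{h,\nu}\to\alpha^c$. For every $0<\alpha<\alpha^c$, the solutions of \eqref{eq:yos} satisfy \eqref{eq:decay} with one constant $M$ on all sufficiently fine meshes of the sequence.
\item[\rm(b)] For every $m>0$ there is a system with $n=2$ and constant coefficients such that $\limsup_{h\to0}\alpha_{h,\nu}<\alpha^c$ on uniform meshes whenever $0\le\nu\le mh^{4/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $0<\alpha<\beta<\alpha^c$, and let $\nu$ be so small that $\nu\alpha\le1$ and $\alpha\le\beta(1-\nu\alpha/2)^2$. For $\Re s\ge-\alpha/2$ put $g=s/(1+\nu s)$. Then $|1+\nu s|\ge1-\nu\alpha/2\ge1/2$, and
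\[
\Re g=\frac{\Re s}{|1+\nu s|^2}+\nu|g|^2\ge-\frac\beta2+\nu|g|^2 .
\]
If $\Re g\ge0$, then $(g-\cA_h)^{-1}$ is uniformly bounded by Lemma \ref{lem:tr}(c),(d) and dissipativity. If $\Re g<0$, then $g\in\Sigma_{\beta/2}$ and $|g|^2\le\beta/(2\nu)$. In this case Lemma \ref{lem:tr}(b) gives, uniformly in $g$,
\[
|\chi_h(g)-\chi(g)|\le M\big(h\nu^{-1/2}+h^2\nu^{-3/2}\big)\longrightarrow0 .
\]
By Theorem \ref{thm:spec}(c), $|\chi_h(g)|$ is bounded below on fine meshes, so $(g-\cA_h)^{-1}$ is again uniformly bounded. The identity
\[
(s-\cA_{h,\nu})^{-1}=\frac\nu{1+\nu s}\,I+\frac1{(1+\nu s)^2}(g-\cA_h)^{-1}
\]
and Lemma \ref{lem:GP} now give \eqref{eq:decay}. In particular $\liminf\alpha_{h,\nu}\ge\alpha^c$.

Conversely, by Lemma \ref{lem:tr}(b) and Hurwitz's theorem, each zero of $\chi$ is a limit of eigenvalues $g_h$ of $\cA_h$. It is then also the limit of $g_h/(1-\nu g_h)$. Hence $\limsup\alpha_{h,\nu}\le\alpha^c$.

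(b) Start with the beam \eqref{eq:beam}, with rates $\alpha^*<\alpha^c$ and $h=1/N$. For $a=1,2$ we have $D_{aa}(i\omega)^2=\ee^{i\phi_a(\omega)}$, where
\[
\phi_a(\omega)=4N\arctan\frac{a\omega}{2N}=2a\omega-\frac{a^3\omega^3}{6N^2}+O(\omega^5N^{-4}).
\]
Since $\phi_1'\ge1$ on $[0,2N]$, there are $\omega_N=(\pi N^2)^{1/3}+O(1)$ with $\ee^{i\phi_1(\omega_N)}=-1$. At these points $2\phi_1-\phi_2=\omega_N^3/N^2+o(1)\to\pi$, so $D(i\omega_N)^2\to-I$. Lemma \ref{lem:win} gives eigenvalues $s_N=i\omega_N-\alpha^*/2+o(1)$ of $\cA_h$.

Now replace $\Theta$ by $c\,\Theta$, $c>0$. This multiplies $\cA$ and $\cA_h$ by $c$. The new PDE has the optimal rate $c\alpha^c$, and its MFEM model has the eigenvalues $g=cs_N$. Since $|1-\nu g|\ge1$,
\[
\alpha_{h,\nu}\le-2\Re\frac g{1-\nu g}=\frac{-2\Re g+2\nu|g|^2}{|1-\nu g|^2}\le c\alpha^*+2m\pi^{2/3}c^2+o(1).
\]
For small $c$ the limit of the right-hand side is less than $c\alpha^c$.
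\end{proof}

\section{Application to linear quadratic control}\label{sec:LQ}

A standard way to prescribe a decay rate $\alpha>0$ in linear quadratic design is to minimize
\[
J(u)=\int_0^\infty\ee^{\alpha t}\big(\Ha_d(t)+|u(t)|^2\big)\dd t .
\]
Let $J_h(\alpha)\in[0,\infty]$ be the supremum of $\inf_uJ(u)$ over initial states with $\Ha_d(0)=1$. When finite, it measures the size of the Riccati solution relative to the energy. For $\alpha<\alpha^c$ the corresponding quantity for the PDE is finite, as $u=0$ shows. For the MFEM model, distributed control does not remove the barrier $\alpha^*$.

\begin{prop}\label{prop:LQ}
Let Assumptions \ref{as:bv} and \ref{as:modes} hold, let the meshes be uniform, and let $B\in L^2$ be arbitrary. For model \eqref{eq:mfem}, $\limsup_{h\to0}J_h(\alpha)<\infty$ if $\alpha<\alpha^d$, and $J_h(\alpha)\to\infty$ if $\alpha>\alpha^*$. For model \eqref{eq:yos}, under the hypotheses of Theorem \ref{thm:yos}(a) alone, $\limsup_{h\to0}J_h(\alpha)<\infty$ for every $\alpha<\alpha^c$.
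\end{prop}
\begin{proof}
The upper bounds follow from Theorems \ref{thm:main} and \ref{thm:yos} with $u=0$. Let $\alpha>\alpha^*$, and take the eigenvalues $s_N$ given by Lemmas \ref{lem:phase} and \ref{lem:win}. Let $\cA_h^*\psi_N=\overline{s_N}\psi_N$ with $\|\psi_N\|_h=1$, and regard vectors of cell values as step functions.

For $\varphi\in C_c^\infty(x_l,x_r)$, let $\bar\varphi$ be the vector of cell averages of its nodal interpolant. Then $\|\cA_h\bar\varphi\|_h$ is bounded, so $\langle\bar\varphi,\psi_N\rangle_h=s_N^{-1}\langle\cA_h\bar\varphi,\psi_N\rangle_h\to0$. The step functions $\Theta_j^{-1}\bar\varphi_j$ converge in $L^2$ to $\Theta^{-1}\varphi$, and such limits are dense. Hence $\psi_N\to0$ weakly in $L^2$, and $\zeta_N=\int B^\T\psi_N\dd x\to0$.

Start from $\eb(0)=\sqrt2\,\psi_N$, and let $J(u)<\infty$. The function $y=\langle\eb,\psi_N\rangle_h$ satisfies $\dot y=s_Ny+\zeta_N^*u$, so
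\[
\ee^{-s_Nt}y(t)=\sqrt2+\int_0^t\ee^{-s_Nt'}\zeta_N^*u(t')\dd t' .
\]
For large $N$ we have $\alpha+2\Re s_N>0$. The left-hand side is then square integrable and the right-hand side converges as $t\to\infty$, so its limit is zero. The Cauchy--Schwarz inequality gives $2(\alpha+2\Re s_N)\le|\zeta_N|^2J(u)$. Since $\alpha+2\Re s_N\to\alpha-\alpha^*>0$, we obtain $J_h(\alpha)\to\infty$.
\end{proof}

For example, the beam \eqref{eq:beam} meets the specification $\alpha=1$ without any control. The optimal costs of its MFEM models on uniform meshes nevertheless tend to infinity, for every $B$. Those of \eqref{eq:yos} with $\nu=h$ remain bounded as $h\to0$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:tr}}\label{app:tr}

(a) Since $L_j$ is self-adjoint for $|\cdot|_j$, \eqref{eq:cayley} shows that $C(sh_jL_j)^{\pm1}$ has norm at most $\ee^{2\sigma h_j\lb}$ for $|\cdot|_j$. Let $v_j=\|\Theta_{j+1}-\Theta_j\|/\eta_\Theta$. Then $\Theta_{j+1}\le(1+v_j)\Theta_j$ and $\Theta_j\le(1+v_j)\Theta_{j+1}$, so
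\[
\ee^{-v_j}|\cdot|_j^2\le|\cdot|_{j+1}^2\le\ee^{v_j}|\cdot|_j^2,\qquad\sum_jv_j\le V .
\]
Multiplying these estimates gives the discrete bounds.

Let $\tilde L=L_j$ on $I_j$, and let $\tilde U$ be the propagator of $e'=s\tilde Le$. It is a product of exponentials $\ee^{stL_j}$ with $|t|\le h_j$, so the same argument bounds it uniformly. The function $L$ has bounded variation, and $\|\tilde L-L\|_{L^1}\le h\Var L$. For fixed $s$, it follows that $\tilde U\to U$ as $h\to0$. Hence $U$ obeys the same bound.

(b) Duhamel's formula and (a) give $\|\tilde U-U\|\le M|s|h$. For $|z|\le1$ we have $|C(z)-\ee^z|\le M|z|^3$. Replacing the factors $C(sh_jL_j)$ by $\ee^{sh_jL_j}$ one at a time, in order, and using (a), we get
\[
\|U_{N,0}(s)-\tilde U(x_r,x_l;s)\|\le M\sum_j|s|^3h_j^3\le M\ell|s|^3h^2 .
\]
The determinant is Lipschitz on bounded sets, which proves (b).

(c) The equation $(s-\cA_h)\eb=f$ consists of $e_j-e_{j-1}=h_jL_j(s\eb_j-f_j)$ and \eqref{eq:bcd}. The solutions of this recursion that satisfy the left boundary condition are
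\[
e_j=U_{j,0}W_lv+d_j,\qquad d_j=-\sum_{k=1}^jh_kU_{j,k}\big(I-\tfrac{sh_k}2L_k\big)^{-1}L_kf_k,\qquad v\in\Cc^n .
\]
Since $|1-z/2|\ge3/4$ for $|\Re z|\le1/2$, we have $|d_j|\le M\|f\|_h$. The right boundary condition is $\Delta v=-W_rd_N$, where $\Delta=W_rU_{N,0}W_l$. Taking $f=0$ identifies the eigenvalues and eigenvectors. If $\chi_h(s)\ne0$, Cramer's rule gives $\|\Delta^{-1}\|\le M/|\chi_h(s)|$. Together with $|\chi_h|\le M$, this proves the resolvent bound. For $\cA$, use in the same way
\[
e(x)=U(x,x_l;s)W_lv-\int_{x_l}^xU(x,y;s)L(y)f(y)\dd y .
\]

(d) Let $e_j=U_{j,0}W_lv$, so that $\Delta v=A^\T e_N^q+Ke_N^p$. By \eqref{eq:flux}, $\Re[(e_N^p)^*A^\T e_N^q]=\Re s\,\|\eb\|_h^2\ge0$. Hence $\eta_K|e_N^p|^2\le\Re[(e_N^p)^*\Delta v]$. This bounds first $e_N^p$ and then $e_N^q$ by $M|\Delta v|$. By (a), $|v|\le M|\Delta v|$, so $|\chi_h(s)|$ is bounded below. Letting $h\to0$ in (b) gives the bound for $\chi$. \qed

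\subsection{Proof of Lemma \ref{lem:GP}}\label{app:GP}

Let $m_1=1+(1+\sigma)m$. For $-\sigma\le a\le1$ and real $\omega$, the resolvent identity gives
$\|(a+i\omega-\mathcal G)^{-1}v\|\le m_1\|(1+i\omega-\mathcal G)^{-1}v\|$.
For $a\ge1$, Plancherel's theorem gives $\frac1{2\pi}\int_\R\|(a+i\omega-\mathcal G)^{-1}v\|^2\dd\omega\le\frac12\|v\|^2$. So $(s-\mathcal G)^{-1}v$ belongs to the Hardy space of the half-plane $\Re s>-\sigma$. By the Paley--Wiener theorem and uniqueness of the Laplace transform,
\[
\int_0^\infty\ee^{2\sigma t}\|\ee^{t\mathcal G}v\|^2\dd t\le\tfrac12m_1^2\|v\|^2 .
\]
For $t\ge1$ the integral over $[t-1,t]$ is at least $\ee^{2\sigma(t-1)}\|\ee^{t\mathcal G}v\|^2$, because the norm is nonincreasing. For $t\le1$ the claim follows from contractivity. \qed

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

\emph{Step 1: wave variables.} Define the invertible matrix $\cF(x)$ by
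\[
\cF e=\tfrac1{\sqrt2}\big(Fe^p+F^{-\T}A^\T e^q,\ \ Fe^p-F^{-\T}A^\T e^q\big).
\]
We have $Le=(A^{-\T}\Theta_p^{-1}e^p,\,A^{-1}\Theta_q^{-1}e^q)$. Let $S$ be the symmetric part of $F'F^{-1}$. From \eqref{eq:fact} and $(F^{-\T})'=(G-S)F^{-\T}$ we obtain
\[
\cF L\cF^{-1}=\begin{bmatrix}\Lambda&0\\0&-\Lambda\end{bmatrix}=:\diag(\mu_1,\dots,\mu_{2n}),\qquad
\Gamma:=\cF'\cF^{-1}=\begin{bmatrix}G&S\\S&G\end{bmatrix}\in L^1 .
\]
By Assumption \ref{as:modes}, each entry $\Gamma_{ab}$ vanishes almost everywhere outside the relatively open set $\Omega_{ab}=\{\mu_a\ne\mu_b\}$. Write $\cF_j=\cF(x_j)$. The boundary matrices become
\[
\cF_0W_l=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix}F(x_l)^{-\T}A^\T,\qquad
W_r\cF_N^{-1}=\frac1{\sqrt2}F(x_r)^\T(I+\tilde K)\begin{bmatrix}I&-R\end{bmatrix}.
\]
Hence, with $c_0=\det\big(\frac12F(x_r)^\T(I+\tilde K)F(x_l)^{-\T}A^\T\big)\ne0$,
\begin{equation}\label{eq:chiw}
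\chi_h(s)=c_0\det\left(\begin{bmatrix}I&-R\end{bmatrix}\cF_NU_{N,0}(s)\cF_0^{-1}\begin{bmatrix}I\\-I\end{bmatrix}\right).
\end{equation}
The same formula holds for $\chi$ with $U(x_r,x_l;s)$ in place of $U_{N,0}(s)$. This proves the statement on constant coefficients.

\emph{Step 2: removal of the diagonal part.} Let $\cD_j=\prod_{k=1}^jC(sh\diag\mu(x_k))$, with $\cD_0=I$. By \eqref{eq:cayley} the matrices $\cD_j^{\pm1}$ are uniformly bounded, and $\cD_N=\diag(D,D^{-1})$. Set $Y_j=\cD_j^{-1}\cF_jU_{j,0}\cF_0^{-1}$. By \eqref{eq:chiw}, it suffices to prove that $Y_N\to I$. We have $Y_0=I$ and
\[
Y_j=(I+E_j)Y_{j-1},\qquad E_j=\cD_{j-1}^{-1}\Gamma_j\cD_{j-1},\qquad
\Gamma_j=\cF_j\cF_{j-1}^{-1}-I=\int_{I_j}\Gamma(x)\cF(x)\cF_{j-1}^{-1}\dd x .
\]
Thus $\sum_j\|E_j\|$, $\max_j\|Y_j\|$ and $\sum_j\|Y_j-Y_{j-1}\|$ are bounded. With $Z_k=\sum_{j\le k}E_j$, summation by parts gives
\[
Y_N-I=Z_NY_N-\sum_{j=1}^NZ_j(Y_j-Y_{j-1}).
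\]
It is therefore enough to show that $\max_k\|Z_k\|\to0$. By uniform continuity of $\cF$, we have $\sum_j\|\Gamma_j-\int_{I_j}\Gamma\dd x\|\to0$. Fix $a,b$ and put $q_j=(\cD_j)_{bb}/(\cD_j)_{aa}$. It remains to prove that
\begin{equation}\label{eq:RL}
\max_k\Big|\sum_{j\le k}q_{j-1}\int_{I_j}f\dd x\Big|\longrightarrow0\qquad\text{for }f=\Gamma_{ab}.
\end{equation}

\emph{Step 3: oscillation.} The $q_j$ are uniformly bounded, so the left-hand side of \eqref{eq:RL} is at most $M\|f\|_{L^1}$. The function $\Gamma_{ab}$ is an $L^1$ limit of linear combinations of indicators of compact intervals in $\Omega_{ab}$. So we may assume that $f$ is the indicator of such an interval $\mathcal I$. Up to $O(h)$, the sum is then $\sum hq_{j-1}$ over consecutive indices $j$ with $I_j\subset\mathcal I$. The identity
\[
\frac{C(z_b)}{C(z_a)}-1=\frac{z_b-z_a}{(1+z_a/2)(1-z_b/2)}
\]
gives
\[
hq_{j-1}=\frac{\kappa(x_j)}s\,(q_j-q_{j-1}),\qquad\kappa=\frac{(1+sh\mu_a/2)(1-sh\mu_b/2)}{\mu_b-\mu_a}.
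\]
On $\mathcal I$ the denominator stays away from zero, $\mu_a$ and $\mu_b$ have bounded variation, and $|s|h$ is bounded. So $\kappa$ has uniformly bounded supremum and variation on $\mathcal I$. Another summation by parts bounds the sum by $M/|s|$, which proves \eqref{eq:RL}. \qed

\subsection{Proof of Lemma \ref{lem:phase}}\label{app:phase}

Define $\Phi:\R\to\R^n$ by $\Phi_a(\xi)=4\int_{x_l}^{x_r}\arctan(\xi\lambda_a(x)/2)\dd x$. It is real analytic and $\Phi(0)=0$. For $\xi>0$ we have $D_{aa}(i\xi/h)^2=\ee^{i\phi_a}$ with $\phi_a=4\sum_j\arctan(\xi\lambda_a(x_j)/2)$. Comparing the sum with the integral gives
\begin{equation}\label{eq:riem}
|\phi_a-\Phi_a(\xi)/h|\le2\xi\Var\lambda_a .
\end{equation}
Consider the group of integer relations of $\Phi$ and its annihilator,
\[
\mathbb L=\{k\in\Z^n:k\cdot\Phi\equiv0\},\qquad
\mathbb G=\{\vartheta\in(\R/2\pi\Z)^n:\ee^{ik\cdot\vartheta}=1\text{ for all }k\in\mathbb L\}.
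\]
As $\xi\to\infty$, every $\Phi_a(\xi)$ tends to the same limit $2\pi\ell$. Hence each $k\in\mathbb L$ has $\sum_ak_a=0$. Thus the numerical phases, unlike the travel times, never satisfy an odd relation, and $\mathbb G$ contains both $0$ and $(\pi,\dots,\pi)$.

Fix an integer $m\ge1$. Let $p_h$ be the image of the uniform probability measure on $[1/m,2/m]$ under $\xi\mapsto\Phi(\xi)/h$ modulo $2\pi$. Its Fourier coefficients are $m\int_{1/m}^{2/m}\ee^{ik\cdot\Phi(\xi)/h}\dd\xi$, and they equal $1$ for $k\in\mathbb L$. If $k\notin\mathbb L$, then $k\cdot\Phi$ is analytic and nonconstant, so its derivative has finitely many zeros in $[1/m,2/m]$. Removing small neighborhoods of these zeros and integrating by parts shows that the coefficient tends to $0$ as $h\to0$.

The limits are the Fourier coefficients of the Haar probability measure of $\mathbb G$, so $p_h$ converges weakly to that measure. Its support is $\mathbb G$. Consequently every open neighborhood of a point of $\mathbb G$ has positive $p_h$-measure for all small $h$. We obtain $N_m$ such that for each $N\ge N_m$ there is $\xi_{N,m}\in[1/m,2/m]$ with
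\[
\max_a\big|\ee^{i\Phi_a(\xi_{N,m})/h}-\varsigma\big|<1/m .
\]
We may take $N_m$ strictly increasing, with $N_m\ge m^2$. For $N_m\le N<N_{m+1}$ set $\omega_N=\xi_{N,m}/h$. Then $\omega_N\ge m/\ell$ and $\omega_Nh\le2/m$, and \eqref{eq:riem} gives $D(i\omega_N)^2\to\varsigma I$. \qed

\end{document}
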